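# Binomial Bounds and Certified State Reduction for the Synaptic Chemical Master Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lotter, Schäfer, and Schober described a synapse with $N_0$ neurotransmitters (NTs) and $C$ receptors by a chemical master equation (CME) and proposed to solve it on a moving window of states. Their error bound covers one time step and relies on an unproved negative dependence. We show that this bound fails in general and replace it by a guarantee for entire trajectories. We allow any deterministic initial state, constant unbinding and degradation rates, and a time-dependent binding rate.

We first prove that the numbers of surviving NTs and of bound receptors are each dominated, in the convex order, by the binomial distribution with $N_0$ trials and the same mean. From the deterministic rate equations, we then construct windows which contain the whole trajectory on $[0,T]$ with probability at least $1-\epsilon$. On a suitable time grid, each window has
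$$O\!\left(\sqrt{N_0M}\,\ln\frac{18N_0(1+\kappa_dT)}{\epsilon}\right)$$
states, where $M=\min\{N_0,C\}$, $\kappa_d$ is the unbinding rate, and the implied constant is absolute. For $e^{-M}\le\epsilon\le(N_0+1)^{-5}$, this order is optimal in the worst case over all rates with $\kappa_dT\le1/\epsilon$. We also bound the autocovariance of the receptor occupancy and the tails of the linearized postsynaptic potential.

## I. Introduction

A chemical synapse transmits a signal by releasing NTs, which bind reversibly to postsynaptic receptors and are degraded by enzymes while unbound. The bound receptors drive the postsynaptic potential (PSP). Because the NTs compete for receptors, their fates are statistically dependent, and the distribution of the received signal is difficult to compute.

Lotter, Schäfer, and Schober [1] modeled this process by a CME and expressed the mean and variance of the linearized PSP through its solution. To compute that solution, they kept only a rectangle of states around the deterministic trajectory, bounded by binomial $\epsilon$-quantiles. Their Theorem 2 asserts an error below $4\epsilon$ over one time step, provided that the exact distribution is known at the start of the step.

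The argument in [1] leaves three gaps. The comparison with binomial tails is heuristic. The deterministic trajectory is identified with the mean of the CME. Finally, tail bounds at fixed times do not control paths that leave the rectangle and return. The last gap makes the assertion false, as Section V shows.

General methods do not directly supply a replacement. Finite state projection [2] and sliding windows [3] certify the error through the probability lost during the computation, and a recent adaptive variant [4] uses computed boundary fluxes. A truncation can also be selected beforehand by solving the master equation of a one-dimensional bounding process [5]. Fluid limit estimates [6] give explicit tubes around the deterministic trajectory, but contain a factor exponential in the product of the rates and the horizon. To our knowledge, no earlier result gives a nontrivial explicit number of states that suffices for this CME uniformly in the binding and degradation rates.

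This paper makes four contributions for the CME of [1].

1. It proves a binomial comparison for both molecule counts (Theorem 1).
2. It bounds the occupancy autocovariance and the tails of the linearized PSP (Theorem 2).
3. It gives windows, computed in advance, with total error at most $\epsilon$ on $[0,T]$ for any number of time steps (Theorem 3, the main result). On a suitable grid, the bound on their size depends on the rates only through $\ln(1+\kappa_dT)$.
4. It proves a matching worst-case lower bound in the range of $\epsilon$ stated above (Theorem 4).

The key observation is that the system remains monotone when one NT is tagged and the order of its states is reversed. Harris' correlation inequality [7] then makes the tagged NT negatively dependent on the counts of the others. Ordered couplings of reaction networks are studied in general in [8]. The passage from negative dependence to convex order follows the interpolation approach of Daly [9], see also [10]; we claim no novelty for that step.

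Section II fixes the model. Section III treats the molecule counts and the PSP, and Section IV the state reduction. Section V gives two counterexamples, and Section VI concludes. The theorems are proved in the Appendix.

## II. System Model

### A. The Chemical Master Equation

Let $N_0,C\ge1$ be integers, and put
$$M=\min\{N_0,C\},\qquad \nu=\min\{N_0/4,\,C\}.$$
The state $X(t)=(N(t),O(t))$ records the numbers of surviving NTs and of bound receptors. The number of solute NTs is $S=N-O$. On the states $(n,o)$ with $0\le o\le\min\{n,C\}$ and $n\le N_0$, the transitions are
$$
\begin{aligned}
(n,o)&\to(n,o+1)&&\text{at rate }\kappa_a(t)(n-o)(C-o),\\
(n,o)&\to(n,o-1)&&\text{at rate }\kappa_d\,o,\\
(n,o)&\to(n-1,o)&&\text{at rate }\kappa_e(n-o).
\end{aligned}\tag{1}
$$
Throughout, $\kappa_d,\kappa_e\ge0$ are constants, and $\kappa_a(t)\ge0$ is piecewise continuous and bounded on bounded intervals. The initial state $(N_0,o_0)$ is deterministic; a single release corresponds to $o_0=0$.

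The distribution $\pi(t)$ of $X(t)$ solves the CME $\dot\pi=A(t)\pi$ associated with (1). We write $m_N(t)=\mathbb E N(t)$ and $m_O(t)=\mathbb E O(t)$.

### B. The Deterministic Model

With $\bar s=\bar n-\bar o$, the rate equations are
$$
\dot{\bar n}=-\kappa_e\bar s,\qquad
\dot{\bar o}=\kappa_a(t)\bar s(C-\bar o)-\kappa_d\bar o,\tag{2}
$$
started from $(N_0,o_0)$. They preserve $0\le\bar o\le\min\{\bar n,C\}$.

The deterministic quantities of [1] solve (2). This follows by integrating the reaction-diffusion equation of [1] over the cleft and inserting its boundary conditions and its definition of $\kappa_a(t)$. In general, $(\bar n,\bar o)\ne(m_N,m_O)$.

### C. The Postsynaptic Potential

For membrane constants $\alpha,\beta>0$, the linearized depolarization is
$$V(t)=\beta\int_0^te^{-\alpha(t-\tau)}O(\tau)\,d\tau .$$
With $K_{OO}(t_1,t_2)=\operatorname{Cov}(O(t_1),O(t_2))$, its variance is [1, Theorem 1]
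$$
\operatorname{Var}V(t)=\beta^2\int_0^t\!\!\int_0^te^{-\alpha(2t-\tau_1-\tau_2)}K_{OO}(\tau_1,\tau_2)\,d\tau_1d\tau_2.\tag{3}
$$

## III. Molecule Counts and Postsynaptic Membrane Potential

### A. Instantaneous Statistics of the Molecule Counts

Competition between the NTs can only reduce the spread of the two counts, relative to independent NTs with the same marginal distributions.

**Theorem 1.** *Let $t\ge0$, let $W$ be $N(t)$ or $O(t)$, and let $B\sim\operatorname{Bin}(N_0,\mathbb EW/N_0)$. Then*
$$\mathbb E\varphi(W)\le\mathbb E\varphi(B)\quad\text{for every convex }\varphi.$$

*Proof:* Given in Appendix A.

If $\kappa_a\equiv0$, equality holds for $N(t)$ when $o_0=0$, and for $O(t)$ when $o_0=N_0$. The comparison for $O(t)$ uses $N_0$ trials. With $C$ trials, as in [1], it is false (Section V-B).

To turn Theorem 1 into tail bounds, define for $x,\mu\in[0,N_0]$
$$H(x,\mu)=x\ln\frac x\mu+(N_0-x)\ln\frac{N_0-x}{N_0-\mu},$$
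with the usual conventions at the endpoints. For a level $L>0$, let
$$[q_-(\mu),q_+(\mu)]=\{x\in[0,N_0]:H(x,\mu)\le L\}.$$
An argument $\mu$ outside $[0,N_0]$ is replaced by the nearest endpoint. Both $q_-$ and $q_+$ are nondecreasing.

Theorem 1 with $\varphi(x)=e^{\lambda x}$ and the usual optimization over $\lambda$ [11] gives
$$
\Pr\{W>q_+(\mathbb EW)\}\le e^{-L},\qquad
\Pr\{W<q_-(\mathbb EW)\}\le e^{-L}.\tag{4}
$$
Since $\partial_x^2H=N_0/(x(N_0-x))$, every $x\in[q_-(\mu),q_+(\mu)]$ with $\mu\in[0,N_0]$ satisfies
$$
|x-\mu|\le\sqrt{N_0L/2},\qquad\text{and}\qquad
|x-\mu|\le\sqrt{2\nu L}\ \text{ if }x,\mu\le M.\tag{5}
$$

### B. Statistics of the PSP

Consider an isolated NT which binds at rate $C\kappa_a(t)$, unbinds at rate $\kappa_d$, and is degraded at rate $\kappa_e$ while solute. Let $p_B(t_1,t_2)$ be the probability that it is bound at $t_2$, given that it is bound at $t_1$. This probability is obtained from a linear system of two differential equations.

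**Theorem 2.** *For $0\le t_1\le t_2$,*
$$
0\le K_{OO}(t_1,t_2)\le m_O(t_1)\left(p_B(t_1,t_2)-\frac{m_O(t_2)}{N_0}\right).\tag{6}
$$
*For $t>0$, put $w(t)=\beta(1-e^{-\alpha t})/\alpha$. Then (4) also holds for $W=V(t)/w(t)$.*

*Proof:* Given in Appendix B.

The lower bound in (6) proves the nonnegative temporal correlation observed numerically in [1]. Inserting the upper bound into (3) bounds the variance of the PSP in terms of the mean occupancy and the kinetics of one NT.

## IV. Solving the Chemical Master Equation

### A. Adaptive State Reduction

Fix $T>0$ and $0<\epsilon<1$, and let $\bar\kappa_a=\sup_{t\le T}\kappa_a(t)$. Define
$$
L=\ln\frac{18N_0(1+\kappa_dT)}{\epsilon},\qquad
L_0=\ln\!\big(18N_0^2(1+\kappa_dT)\big),
$$
$$
b=\min\left\{\frac{M\bar\kappa_a}{\kappa_d},\ 5+\sqrt{2\nu L_0}\right\},\tag{7}
$$
where the first entry is omitted if $\kappa_d=0$. The margin $b$ accounts for the difference between the rate equations and the true means.

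Take any grid $0=t_1<\dots<t_{K+1}=T$, and let $I_k=[t_k,t_{k+1}]$. With $q_\pm$ at level $L$, the window $\mathcal S_k$ consists of the states $(n,o)$ satisfying
$$
\begin{aligned}
q_-\big(\min_{I_k}\bar n-b-1\big)-1&\le n\le q_+\big(\max_{I_k}\bar n+b+1\big),\\
q_-\big(\min_{I_k}\bar o-b-1\big)-1&\le o\le q_+\big(\max_{I_k}\bar o+b+1\big).
\end{aligned}\tag{8}
$$
Only the solution of (2) is needed to compute these windows.

The reduced solution $\hat\pi$ is computed as in Algorithm 1 of [1], with (8) in place of the windows used there. It starts from $\pi(0)$. On $I_k$, it solves the CME with the rows and columns of $A(t)$ outside $\mathcal S_k$ deleted. When the window changes, entries outside the new window are discarded. We extend $\hat\pi$ by zero to all states.

**Theorem 3.** *(a) For every grid,*
$$\Pr\{X(t)\in\mathcal S_k\text{ for all }k\text{ and all }t\in I_k\}\ge1-\epsilon .$$
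*Moreover, $0\le\hat\pi(t)\le\pi(t)$ entrywise, and*
$$\sup_{0\le t\le T}\|\pi(t)-\hat\pi(t)\|_1\le\epsilon .$$

*(b) If $\bar n$ varies by at most $\sqrt{N_0L}$ and $\bar o$ by at most $\sqrt{ML}$ on $I_k$, then*
$$|\mathcal S_k|\le210\,\sqrt{N_0M}\;L .\tag{9}$$
*There is a grid for which this holds on every interval and*
$$K\le1+\sqrt{N_0/L}+(1+2\kappa_dT)\sqrt{M/L}.$$

*Proof:* Given in Appendix C.

Part (a) does not require the exact distribution at intermediate times, and its error bound does not grow with $K$. Because it concerns whole paths, the truncation changes the probability of any event determined by $X$ on $[0,T]$ by at most $\epsilon$. This covers joint distributions at several times and threshold crossings of the PSP, with or without linearization.

An infinite horizon can be covered if $\kappa_d,\kappa_e>0$ and $\kappa_a(t)\le\kappa^*$ for all $t$. By the coupling in Appendix B, the expected remaining lifetime of an NT is then always at most
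$$\theta=\frac1{\kappa_d}+\frac{1+C\kappa^*/\kappa_d}{\kappa_e}.$$
Repeated use of Markov's inequality shows that all NTs are degraded by $T=3\theta\lceil\ln(N_0/\epsilon)\rceil$ with probability at least $1-\epsilon$. Keeping only the state $(0,0)$ after this time gives error at most $2\epsilon$ for all $t\ge0$.

### B. Computational Efficiency

The full state space has order $N_0M$ elements. Hence (9) is its square root, up to the factor $L$. The next theorem shows that no choice of retained states does better in the worst case.

**Theorem 4.** *Let $e^{-M}\le\epsilon\le(N_0+1)^{-5}$, $o_0=0$, and $\kappa_d=\kappa_e=T=1$. There is a binding rate $\kappa_a(t)$ such that every vector $\hat\pi$ with $\|\pi(T)-\hat\pi\|_1\le\epsilon$ has at least*
$$\frac1{150}\sqrt{N_0M}\,\ln\frac1\epsilon$$
*nonzero entries.*

*Proof:* Given in Appendix D.

In this range of $\epsilon$, we have $L\le3\ln(1/\epsilon)$ whenever $\kappa_dT\le1/\epsilon$. The two bounds then differ by an absolute factor.

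## V. Counterexamples

### A. Excursions Within One Time Step

Let $N_0=C=10$, $o_0=0$, $\kappa_e=0$, $\kappa_d>0$, $\kappa_a\equiv\kappa_d/1000$, and $\epsilon=0.01$. The total binding rate is at most $0.1\kappa_d$, so $\bar o(t)\le0.1$ and $m_O(t)\le0.1$.

For $p\le0.01$,
$$\Pr\{\operatorname{Bin}(10,p)\ge2\}\le45p^2<\epsilon .$$
The first window of [1] therefore contains no state with $o\ge3$, whatever the step length $\Delta t$. It contains the initial state $(10,0)$, which has probability at least $0.9$ at every time by Markov's inequality.

The chain is irreducible on its eleven reachable states, so it reaches $o=3$ almost surely. The mass of the reduced solution at time $\Delta t$ thus tends to zero as $\kappa_d\Delta t\to\infty$. For large $\kappa_d\Delta t$, the error inside the window exceeds $0.8$, whereas [1, Theorem 2] asserts an error below $0.04$.

The same argument applies to any $\kappa_a(t)\le\kappa_d/1000$ that is bounded away from zero for large $t$. The example also shows that windows for this type of truncation must depend on $\kappa_dT$: permanently omitting even one reachable state eventually loses all mass.

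### B. Positively Correlated Receptors

Let $N_0=3$, $C=2$, $o_0=0$, and $\kappa_e>0$. Set $\kappa_a=0$ until time $(\ln2)/\kappa_e$, and then $\kappa_a=j^2$ for a period of length $1/j$. As $j\to\infty$, the occupancy at the end of this period converges in distribution to $\min\{\operatorname{Bin}(3,1/2),2\}$.

This limit has mean $11/8$ and variance $62/128$. The binomial distribution with $C=2$ trials and the same mean has variance $55/128$. Thus the receptors can be positively correlated when the binding rate depends on time.

## VI. Conclusion

Both molecule counts in the synaptic CME obey a binomial comparison with one trial per NT. This comparison yields windows that are computed from the rate equations and control the error along the whole trajectory. Their size has the optimal worst-case order in the range covered by Theorem 4.

The guarantees concern the CME (1) and exact solutions of the differential equations involved. They do not cover numerical integration error or the approximation of the spatial reaction-diffusion process by (1). Extending Theorem 1 to that spatial process remains open.

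## Appendix

### A. Proof of Theorem 1

*Step 1: A monotone tagged process.* Label the NTs and choose the $o_0$ initially bound ones uniformly at random. Each solute NT binds at rate $\kappa_a(C-O)$ and is degraded at rate $\kappa_e$. Each bound NT unbinds at rate $\kappa_d$. The labeled process is exchangeable, and its counts follow (1).

Let $Y=0,1,2$ indicate that NT 1 is degraded, solute, or bound. Let $N'$ and $O'$ count the surviving and the bound NTs among the others. Then $Z=(Y,N',O')$ is a Markov chain with the following rates.

| Transition | Rate |
|---|---|
| $O'\to O'+1$ | $\kappa_a(N'-O')(C-O'-\mathbf 1\{Y=2\})$ |
| $O'\to O'-1$ | $\kappa_dO'$ |
| $N'\to N'-1$ | $\kappa_e(N'-O')$ |
| $Y:1\to2$ | $\kappa_a(C-O')$ |
| $Y:2\to1$ | $\kappa_d$ |
| $Y:1\to0$ | $\kappa_e$ |

Order its states by
$$(y,n,o)\preceq(\tilde y,\tilde n,\tilde o)\iff y\ge\tilde y,\quad n\le\tilde n,\quad o\le\tilde o .$$

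Couple two ordered copies as follows. In a coordinate where they agree, they make each jump together at the smaller of their two rates, and the copy with the larger rate jumps alone at the excess rate. In the other coordinates they jump independently.

Every jump changes one coordinate by one, so the order could only be broken in a coordinate where the copies agree. There are three cases.

- If $O'$ agrees, its upward rate is at least as large in the upper copy, and its downward rates are equal.
- If $N'$ agrees, its downward rate is at least as large in the lower copy.
- If $Y$ agrees, the rate of $1\to2$, which is a downward move for $\preceq$, is at least as large in the lower copy. The other rates are equal.

Thus the coupling preserves the order.

*Step 2: Correlations.* We repeat Harris' argument [7] for time-dependent rates. Let $F,G$ be increasing for $\preceq$. By Step 1, $F_\tau(z)=\mathbb E[F(Z(t))\mid Z(\tau)=z]$ is increasing, and so is the analogous function $G_\tau$.

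Write $Q_\tau$ for the jump rates and $Z=Z(\tau)$. The backward equation gives, for almost every $\tau\le t$,
$$
\frac d{d\tau}\mathbb E[F_\tau(Z)G_\tau(Z)]
=\mathbb E\sum_{z\neq Z}Q_\tau(Z,z)\big(F_\tau(z)-F_\tau(Z)\big)\big(G_\tau(z)-G_\tau(Z)\big).
$$
Every jump joins comparable states, so the right-hand side is nonnegative.

The only possible values of $Z(0)$ are $(2,N_0-1,o_0-1)$ and $(1,N_0-1,o_0)$. They are comparable, so $F_0(Z(0))$ and $G_0(Z(0))$ have nonnegative covariance. Therefore
$$\operatorname{Cov}\big(F(Z(t)),G(Z(t))\big)\ge0.\tag{10}$$
Without the coordinate $Y$, the same proof shows that $X$ is monotone and satisfies (10) for the coordinatewise order.

Let $I=\mathbf 1\{Y(t)\ge1\}$ if $W=N(t)$, and $I=\mathbf 1\{Y(t)=2\}$ if $W=O(t)$. Then $I$ is decreasing for $\preceq$, while $W-I$, which equals $N'(t)$ or $O'(t)$, is increasing. Hence
$$\operatorname{Cov}\big(I,f(W-I)\big)\le0\quad\text{for every nondecreasing }f.\tag{11}$$

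*Step 3: Convex order.* Put $p=\mathbb EW/N_0$ and $\Delta g(k)=g(k+1)-g(k)$. On $\{0,\dots,N_0\}$, define the generator
$$\mathcal Gg(k)=p(N_0-k)\Delta g(k)-(1-p)k\,\Delta g(k-1).$$
Exchangeability gives $\mathbb E[I\mid W]=W/N_0$. For convex $g$, (11) therefore yields
$$\mathbb E\,\mathcal Gg(W)=-N_0\operatorname{Cov}\big(I,\Delta g(W-I)\big)\ge0.\tag{12}$$

The generator $\mathcal G$ describes the sum of $N_0$ independent bits, each resampled from the Bernoulli$(p)$ distribution at rate one. Thus $\varphi_u=e^{u\mathcal G}\varphi$ satisfies $\varphi_u(k)=\mathbb E\varphi(B_1+B_2)$, with independent
$$B_1\sim\operatorname{Bin}\big(k,\,p+(1-p)e^{-u}\big),\qquad B_2\sim\operatorname{Bin}\big(N_0-k,\,p(1-e^{-u})\big).$$
The two success probabilities differ by $e^{-u}$. Consequently, $\Delta^2\varphi_u(k)$ is $e^{-2u}$ times an average of values of $\Delta^2\varphi$, and $\varphi_u$ is convex.

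By (12), $\mathbb E\varphi_u(W)$ is nondecreasing in $u$. It starts at $\mathbb E\varphi(W)$ and tends to $\mathbb E\varphi(B)$. ∎

### B. Proof of Theorem 2

The function $x\mapsto\mathbb E[O(t_2)\mid X(t_1)=x]$ is increasing. Hence (10) for $X$ gives $K_{OO}\ge0$.

Put $I(t)=\mathbf 1\{Y(t)=2\}$. By exchangeability,
$$K_{OO}(t_1,t_2)=N_0\operatorname{Cov}\big(I(t_1),I(t_2)\big)+N_0\operatorname{Cov}\big(I(t_1),O'(t_2)\big).$$
The second term is nonpositive by (10), because $\mathbb E[O'(t_2)\mid Z(t_1)]$ is increasing for $\preceq$.

The tagged NT binds at rate at most $C\kappa_a$, and its other rates equal those of the isolated NT. Coupling their jumps as in Step 1 keeps the isolated NT at or above $Y$ in the order $0<1<2$. Therefore
$$\mathbb E[I(t_1)I(t_2)]\le\frac{m_O(t_1)}{N_0}\,p_B(t_1,t_2),$$
which proves (6).

Finally, $W=V(t)/w(t)$ equals $\int O(\tau)\,\rho(d\tau)$ for a probability measure $\rho$ on $[0,t]$. Hölder's inequality, Theorem 1, and concavity of the logarithm give, for all real $\lambda$,
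$$
\ln\mathbb Ee^{\lambda W}\le\int\ln\mathbb Ee^{\lambda O(\tau)}\rho(d\tau)
\le N_0\ln\!\left(1+(e^\lambda-1)\frac{\mathbb EW}{N_0}\right).
$$
This is the only inequality used to derive (4). ∎

### C. Proof of Theorem 3

We first control whole paths around the true means, and then compare these means with (2).

**Lemma 1.** *Let $0<\eta\le1$, and take $q_\pm$ at level $L_\eta=\ln(18N_0(1+\kappa_dT)/\eta)$. With probability at least $1-\eta$,*
$$q_-(m_W(t)-1)-1\le W(t)\le q_+(m_W(t)+1)$$
*for both $W\in\{N,O\}$ and all $t\in[0,T]$.*

*Proof:* There are at most $N_0$ degradations. The expected number of unbindings in $[0,T]$ is at most $\kappa_dMT$, and the number of bindings exceeds the number of unbindings by at most $M$.

Let $\Theta(t)$ be $\kappa_dMt$ plus the expected number of reactions in $[0,t]$. This function is continuous and nondecreasing, with $\Theta(T)\le N_0+M+3\kappa_dMT$. Divide $[0,T]$ into at most $\Theta(T)+1\le3N_0(1+\kappa_dT)$ blocks on each of which $\Theta$ grows by at most one. On such a block $[t',t'']$, both means vary by at most one, and $\kappa_dM(t''-t')\le1$.

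Fix a block and $W\in\{N,O\}$. Let $u$ be the smallest integer strictly above $q_+(\max m_W)$, and $l$ the largest integer strictly below $q_-(\min m_W)$, with the extrema taken over the block. Put $\delta=e^{-L_\eta}$. By (4), at every time $\tau$ in the block,
$$\Pr\{W(\tau)\ge u\}\le\delta,\qquad\Pr\{W(\tau)\le l\}\le\delta .$$
The claimed inequalities hold on the block if $W$ stays in $[l,u-1]$.

The process $N$ is nonincreasing. It can leave this interval only if $N(t')\ge u$ or $N(t'')<l$, which has probability at most $2\delta$.

If $O\ge u$ somewhere in the block, then either $O(t'')\ge u$ or an unbinding occurs from occupancy $u$. The expected number of such unbindings is
$$\int_{t'}^{t''}\kappa_du\Pr\{O(\tau)=u\}\,d\tau\le\kappa_dM(t''-t')\delta\le\delta .$$
Similarly, if $O<l$ somewhere in the block, then either $O(t')<l$ or an unbinding occurs from occupancy $l$. Each of these events has probability at most $\delta$.

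The failure probability is thus at most $6\delta$ per block, and at most $\eta$ in total. ∎

**Lemma 2.** *For $0\le t\le T$, we have $|m_N(t)-\bar n(t)|\le b$ and $|m_O(t)-\bar o(t)|\le b$.*

*Proof:* *A stability estimate.* Suppose that $(\tilde n,\tilde o)$ starts at $(N_0,o_0)$, has $\tilde s=\tilde n-\tilde o\ge0$, and satisfies
$$
\begin{aligned}
d\tilde n&=-\kappa_e\tilde s\,dt-d\ell_N,\\
d\tilde o&=\big[\kappa_a\tilde s(C-\tilde o)-\kappa_d\tilde o+f\big]dt-d\ell_O .
\end{aligned}\tag{13}
$$
Here $\ell_N(0)=\ell_O(0)=0$ and $0\le d\ell_O\le d\ell_N$ as measures. Put $h=\kappa_a\tilde s+\kappa_d$, and assume $|f|\le\Gamma h$ for a constant $\Gamma$.

Subtracting (2) shows that $z=(\tilde n-\bar n,\tilde o-\bar o)^{\mathsf T}$ satisfies exactly
$$
dz=Jz\,dt+\binom0f dt-\binom{d\ell_N}{d\ell_O},\qquad
J=\begin{pmatrix}-\kappa_e&\kappa_e\\ \kappa_a(C-\bar o)&-\kappa_a(C-\bar o)-h\end{pmatrix}.
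$$
The off-diagonal entries of $J$ are nonnegative, so its propagator $\Psi(t,\tau)$ has nonnegative entries. With $\mathbf 1=(1,1)^{\mathsf T}$,
$$\partial_\tau\Psi(t,\tau)\mathbf 1=-\Psi(t,\tau)J(\tau)\mathbf 1=\Psi(t,\tau)\binom0{h(\tau)}\ge0.$$
Since $\Psi(t,t)\mathbf 1=\mathbf 1$, it follows entrywise that
$$\Psi(t,\tau)\mathbf 1\le\mathbf 1,\qquad\int_0^t\Psi(t,\tau)\binom0{h(\tau)}d\tau\le\mathbf 1 .$$
Variation of constants now gives
$$-\Gamma-\ell_N(t)\le z_i(t)\le\Gamma,\qquad i=1,2.\tag{14}$$

*The first entry of (7).* The true means satisfy (13) with $\ell_N=\ell_O=0$ and $f=-\kappa_a\operatorname{Cov}(S,O)$. Theorem 1 gives $\operatorname{Var}O\le m_O$. By (10) and exchangeability,
$$0\le\operatorname{Cov}(N,O)\le N_0\operatorname{Cov}\big(\mathbf 1\{Y\ge1\},\mathbf 1\{Y=2\}\big)\le m_O .$$
Hence $|\operatorname{Cov}(S,O)|=|\operatorname{Cov}(N,O)-\operatorname{Var}O|\le M$. If $\kappa_d>0$, then (14) applies with $\Gamma=M\bar\kappa_a/\kappa_d$.

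*The second entry of (7).* Put $R=3+\sqrt{2\nu L_0}$ and apply Lemma 1 with $\eta=1/N_0$. On the event of that lemma, (5) gives $|O-m_O|\le R-1$ throughout $[0,T]$. The first time $\zeta$ at which $|O-m_O|\ge R$ therefore satisfies $\Pr\{\zeta\le T\}\le1/N_0$.

Define
$$
\begin{aligned}
\tilde n(t)&=\mathbb E[N(t);\zeta>t],&\tilde o(t)&=\mathbb E[O(t);\zeta>t],\\
\ell_N(t)&=\mathbb E[N(\zeta);\zeta\le t],&\ell_O(t)&=\mathbb E[O(\zeta);\zeta\le t].
\end{aligned}
$$
On $[0,T]$, each of $m_N-\tilde n$, $m_O-\tilde o$, and $\ell_N$ lies in $[0,1]$. Dynkin's formula for the stopped process gives (13) with
$$f(t)=-\kappa_a(t)\,\mathbb E\big[S(t)(O(t)-\tilde o(t));\zeta>t\big].$$
On $\{\zeta>t\}$ we have $|O(t)-\tilde o(t)|\le R+1$, so $|f|\le(R+1)\kappa_a\tilde s$.

By (14), both components of $z$ lie in $[-R-2,R+1]$. Adding $m_N-\tilde n$ and $m_O-\tilde o$, respectively, bounds both errors in absolute value by $R+2=5+\sqrt{2\nu L_0}$. ∎

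*Proof of part (a).* Apply Lemma 1 with $\eta=\epsilon$. By Lemma 2 and the monotonicity of $q_\pm$, the event of Lemma 1 implies that $X(t)$ satisfies (8) for all $k$ and all $t\in I_k$.

Deleting rows and columns of $A(t)$ leaves the total exit rates on the diagonal. The reduced equation is therefore the forward equation of $X$, killed when it first lies outside the current window, as in [2]. Thus $\hat\pi(x,t)$ is the probability that $X(t)=x$ and no killing has occurred. It follows that $0\le\hat\pi\le\pi$ and that $\|\pi(t)-\hat\pi(t)\|_1$ is the probability of killing by time $t$. This is at most $\epsilon$.

*Proof of part (b).* Since $L_0\le2L$, we have $b\le5+2\sqrt{\nu L}$. By (5) and (8), the number of admissible values of $n$ is at most
$$\sqrt{N_0L}+2b+4+\sqrt{2N_0L}\le(3+\sqrt2)\sqrt{N_0L}+14 .$$
Every state has $o\le M$, so the number of admissible values of $o$ is at most
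$$\sqrt{ML}+2b+4+\sqrt{8\nu L}\le(5+\sqrt8)\sqrt{ML}+14 .$$
As $\sqrt L\ge\sqrt{\ln18}>1.7$, the product is at most $12.7\cdot16.1\,\sqrt{N_0M}\,L$. This proves (9).

By (2), the total variations of $\bar n$ and $\bar o$ on $[0,T]$ are at most $N_0$ and $M(1+2\kappa_dT)$, respectively. End each interval when the variation of $\bar n$ on it reaches $\sqrt{N_0L}$ or that of $\bar o$ reaches $\sqrt{ML}$. Every interval except the last uses up one of these amounts, which gives the bound on $K$. ∎

### D. Proof of Theorem 4

A vector within distance $\epsilon$ of $\pi(1)$ is nonzero at every state whose probability exceeds $\epsilon$. It suffices to count such states.

Put $\Lambda=\ln(1/\epsilon)$. The assumption $5\ln(N_0+1)\le\Lambda\le M\le N_0$ forces $N_0\ge7$, and hence $\Lambda>10$.

We use the method of types [12, Sec. 11.1]. A multinomial vector with $m$ trials and probabilities $p_1,\dots,p_r$ takes any feasible value $(k_i)$ with probability at least
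$$(m+1)^{-(r-1)}\exp\!\left(-\sum_i\frac{(k_i-mp_i)^2}{mp_i}\right).\tag{15}$$
Here $(m+1)^{r-1}$ bounds the number of types, and the relative entropy has been bounded by the $\chi^2$-divergence.

First start the chain from $(N_0,M)$ with $\kappa_a\equiv0$, so that the NTs are independent. At time one, an initially bound NT is bound, solute, or degraded with probabilities $1/e$, $1/e$, and $1-2/e$. All three exceed $1/4$.

Let $S_1$ count the initially bound NTs that are now solute. Among the $M'=N_0-M$ other NTs, an independent number $S_2\sim\operatorname{Bin}(M',1/e)$ survives. Then $N=O+S_1+S_2$.

Put $x=\sqrt{M\Lambda}/10$, so that $1\le x\le M/10$. Every integer pair $(O,S_1)$ with both coordinates within $x$ of $M/e$ is feasible. By (15), its probability is at least
$$(M+1)^{-2}e^{-24x^2/M}=(M+1)^{-2}\epsilon^{0.24}.$$
There are at least $x$ choices for each coordinate. We distinguish two cases.

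- If $M'<M$, fix $S_2$ at a mode, whose probability is at least $1/(M'+1)$. Varying $O$ and $S_1$ gives at least $x^2$ distinct states.
- If $M'\ge M$, put $x'=\sqrt{M'\Lambda}/10\in[1,M'/10]$. By (15), each integer value of $S_2$ within $x'$ of $M'/e$ has probability at least $(M'+1)^{-1}\epsilon^{0.08}$. Fixing $S_1$ and varying $O$ and $S_2$ gives at least $xx'$ distinct states.

Since $\max\{M,M'\}\ge N_0/2$, both cases give at least $\sqrt{N_0M}\,\Lambda/150$ states. Each has probability at least $(N_0+1)^{-3}\epsilon^{0.32}\ge\epsilon^{0.92}>\epsilon$.

Now start from $(N_0,0)$, and take $\kappa_a=j^2$ on $[0,1/j]$ and zero afterwards. As $j\to\infty$, the state at time $1/j$ is $(N_0,M)$ with probability tending to one. Hence $\pi(1)$ converges to the distribution just considered, and the finitely many strict inequalities persist for large $j$. ∎
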